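\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref}

\def\bbC{\mathbb{C}}
\def\bbR{\mathbb{R}}
\def\bbH{\mathbb{H}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}
\def\cZ{\mathcal{Z}}
\def\HH{\mathrm{H}}
\def\T{\mathrm{T}}
\def\F{\mathrm{F}}
\def\St{\mathrm{St}(k,n)}
\def\Fl{\mathrm{Fl}}
\def\ee{\eta_{\mathrm{e}}}
\def\ep{\eta_{\mathrm{p}}}
\def\wtd{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\title{Optimal Approximation of Top Eigenspaces and Polar Factors\\ by Finitely Many Continuous Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neither the top $k$-dimensional eigenspace of an $n\times n$ Hermitian matrix nor the orthonormal polar factor of a complex $n\times k$ matrix depends continuously on the matrix. We determine exactly how small a trace error the best of $N$ everywhere defined continuous maps can guarantee. For the eigenspace, subspace iteration from $N$ generic starting blocks is optimal in the limit, for every spectrum. An error below a positive integer $m\le k(n-k)/n$ for all $0\preceq H\preceq I$ takes exactly $\lfloor k(n-k)/m^2\rfloor+1$ maps. For the polar factor, the optimal error is twice the maximin share of the singular values among $N$ groups. On the unit balls of the spectral and trace norms it is nearly attained by explicit maps whose perturbation bounds do not involve the smallest singular value.
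\end{abstract}

\section{Introduction}\label{sec:intro}
We study the approximation of two objects of matrix analysis by maps that are continuous in the data. One is the eigenspace for the $k$ largest eigenvalues of a Hermitian $H\in\bbC^{n\times n}$. The other is the orthonormal polar factor of $B\in\bbC^{n\times k}$. Each maximizes a trace over the matrices $P\in\bbC^{n\times k}$ with orthonormal columns, so the quality of $P$ can be measured by the \emph{trace errors}
\begin{equation}\label{eq:errors}
\ee(H,P)=\sum_{i=1}^k\lambda_i(H)-\tr(P^{\HH}HP),\qquad
\ep(B,P)=\|B\|_{\tr}-\Re\tr(P^{\HH}B).
\end{equation}
Li \cite{li26}, building on \cite{kove91}, bounds $\|\sin\Theta\|_{\F}^2$ between the approximate and the exact subspace by $\ee/[\lambda_k(H)-\lambda_{k+1}(H)]$ and by $2\ep/\sigma_k(B)$, respectively. He uses these bounds to analyze self-consistent-field iterations \cite{li23}. Like the perturbation bounds in \cite{daka70,li95}, they need an eigenvalue gap or full rank, and where these conditions fail the maximizers jump.

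The errors \eqref{eq:errors} make sense for all matrices, so one may hope that at least a \emph{near} maximizer can be chosen continuously. This is not so. For any continuous $P(\cdot)$, Brouwer's theorem gives a $B$ with $P(B)=-B$, the worst possible answer. The natural remedy is to compute several candidates and keep the one with the largest trace. How many are needed for a given accuracy?

Specifically, a \emph{global family} of size $N$ consists of continuous maps $P_1,\dots,P_N$, defined for all inputs, whose values have orthonormal columns. Its error at an input is the smallest of the $N$ trace errors. A \emph{local family} on a set $\mathscr K$ of inputs consists of relatively open sets $O_1,\dots,O_N$ covering $\mathscr K$ and a continuous map $P_j$ of the same kind on each $O_j$. It has error below $\epsilon$ if each $P_j$ has trace error below $\epsilon$ throughout $O_j$. Local families underlie Smale's topological complexity of algorithms \cite{smal87}. A global family with error below $\epsilon$ restricts to a local one. Our results are as follows.
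\begin{itemize}
\item For the eigenspace, we find the optimal worst-case error of global families for every prescribed spectrum. Subspace iteration from $N$ fixed generic blocks approaches it for all spectra at once (Theorem~\ref{thm:eig}). For an integer $1\le m\le k(n-k)/n$, the smallest global family with error below $m$ on $\{0\preceq H\preceq I\}$ has size $\lfloor k(n-k)/m^2\rfloor+1$ (Theorem~\ref{thm:count}).
\item For the polar factor, the optimal worst-case error of global families for prescribed singular values $\sigma=(\sigma_1,\dots,\sigma_k)$ is $2\beta_N(\sigma)$ (Theorem~\ref{thm:polar}), where
\begin{equation}\label{eq:beta}
\beta_N(\sigma)=\max_{J_1,\dots,J_N}\ \min_{1\le j\le N}\ \sum_{i\in J_j}\sigma_i
\end{equation}
and the maximum is over partitions of $\{1,\dots,k\}$ into $N$ possibly empty sets. This is the \emph{maximin share} of fair division \cite{budi11}. On the unit ball of a unitarily invariant norm, local families do no better. For example, error below $\epsilon$ on $\{\|B\|_{\tr}\le1\}$ takes exactly $\min\{k,\lfloor2/\epsilon\rfloor\}+1$ maps.
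\item For every $\delta>0$ we give $N$ explicit maps for the polar factor with error at most $2\|B\|_{\tr}/N+k\delta$ for all $B$. Each has Lipschitz constant at most $2/\delta$ in every unitarily invariant norm (Theorem~\ref{thm:lip}).
\end{itemize}
Optimal errors are understood as infima over families.

The closest earlier results that we know of concern the limit of high accuracy. There our counts become $k(n-k)+1$ and $k+1$, the classical Lusternik--Schnirelmann covering numbers of the complex Grassmann and Stiefel manifolds; see \cite{clot03,sing75}. Covering the unitary group by sets that each omit one eigenvalue is Singhof's idea \cite{sing75}, and it is combined with Cayley transforms and gradient flows in \cite{gmp11}. The Schubert geometry of subspace iteration is described in \cite{amma86}, and the use of Schubert calculus for trace inequalities is surveyed in \cite{fult00}. Good lists of starting blocks are lossy rank condensers in the sense of \cite{fogu15}. Kressner and Lam \cite{krla23} use one fixed random block, with oversampling, for parameter-dependent matrices. We know of no earlier determination of the number of maps needed for a prescribed trace error.

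Section~\ref{sec:prelim} collects facts on subspace iteration and Schubert varieties. The eigenspace is treated in section~\ref{sec:eig} and the polar factor in section~\ref{sec:polar}. Section~\ref{sec:real} carries two of the counts over to real matrices, under restrictions on the dimensions. Section~\ref{sec:concl} lists what remains open.

{\bf Notation.}
$\bbH_n$ is the space of $n\times n$ Hermitian matrices, $\St=\{P\in\bbC^{n\times k}:P^{\HH}P=I_k\}$, and $\mathscr G_k(\bbC^n)$ is the Grassmann manifold. $\Fl_n$ is the manifold of complete flags $\cF=(\cF_1\subset\dots\subset\cF_n)$ in $\bbC^n$. Eigenvalues $\lambda(H)$ and singular values $\sigma(B)$ are listed in decreasing order, and $\cR(\cdot)$ is the column space. The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_{\F}$ and $\|\cdot\|_{\tr}$. We write $[r]=\{1,\dots,r\}$, $\lambda_J=\sum_{i\in J}\lambda_i$, $\sigma_J=\sum_{i\in J}\sigma_i$ and $\iota=\sqrt{-1}$. ``Generic'' means outside a proper algebraic subset.

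\section{Subspace iteration and Schubert varieties}\label{sec:prelim}
For $\Omega\in\bbC^{n\times k}$ of rank $k$, subspace iteration with $e^H$ produces after $t$ steps
\begin{equation}\label{eq:SI}
Q_t(H,\Omega)=e^{tH}\Omega\,(\Omega^{\HH}e^{2tH}\Omega)^{-1/2}\in\St,
\end{equation}
which is continuous in $H\in\bbH_n$. The following lemma is standard.

\begin{lemma}\label{lm:SI}
Let $H=V\diag(\lambda_1,\dots,\lambda_n)V^{\HH}$ with $V$ unitary, and let $Q_t=Q_t(H,\Omega)$. Then $\tr(Q_t^{\HH}HQ_t)$ is nondecreasing in $t$. Its limit as $t\to\infty$ is the largest $\lambda_J$ over the $k$-subsets $J\subseteq[n]$ that index linearly independent rows of $V^{\HH}\Omega$.
\end{lemma}

\begin{proof}
The trace is the derivative of $\frac12\log\det(\Omega^{\HH}e^{2tH}\Omega)$. By the Cauchy--Binet formula this function equals $\frac12\log\sum_J|d_J|^2e^{2t\lambda_J}$, where $d_J$ is the minor of $V^{\HH}\Omega$ with rows $J$. So it is convex, and its slope tends to $\max\{\lambda_J:d_J\ne0\}$.
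\end{proof}

Monotonicity lets us use \emph{Dini's argument}. Suppose continuous functions $g_t$ on a compact set are nonincreasing in $t$ and have limit at most $0$ at every point. For $\delta>0$ the open sets $\{g_t<\delta\}$ increase and cover the set, so $g_t<\delta$ everywhere for large $t$.

Now let $1\le k<n$, and let $\cZ\subset\bbC^n$ be a subspace of dimension $n-k$. For a $k$-subset $J\subset[n]$ and an integer $1\le m\le\min\{k,n-k\}$, put
\begin{align*}
\mathscr S_J(\cZ)&=\{\cF\in\Fl_n:\ \dim(\cF_r\cap\cZ)\ge r-|J\cap[r]|\ \text{ for all }r\},\\
\mathscr D_m(\cZ)&=\{\cV\in\mathscr G_k(\bbC^n):\ \dim(\cV\cap\cZ)\ge m\}.
\end{align*}
These are Schubert varieties, and $\mathscr D_m(\cZ)$ has complex codimension $m^2$. Let $\mathscr M$ be $\Fl_n$ or $\mathscr G_k(\bbC^n)$, and let $\mathscr X_1(\cdot),\dots,\mathscr X_N(\cdot)$ be varieties of the above form in $\mathscr M$. We use two known facts \cite{fult97,klei74}.
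\begin{enumerate}[(S1)]
\item $\mathscr X_j(\cZ)$ has a cohomology class $[\mathscr X_j]\in H^*(\mathscr M;\mathbb Q)$, independent of $\cZ$, which restricts to zero on $\mathscr M\setminus\mathscr X_j(\cZ)$.
\item For generic $(\cZ_1,\dots,\cZ_N)$, the intersection $\bigcap_j\mathscr X_j(\cZ_j)$ is nonempty if and only if $\prod_j[\mathscr X_j]\ne0$.
\end{enumerate}
The next lemma shows that such an intersection cannot be avoided by letting the $\cZ_j$ depend continuously on the input matrix.

\begin{lemma}\label{lm:cup}
Suppose $\prod_j[\mathscr X_j]\ne0$. Let $x\mapsto H_x$ be a continuous map $\mathscr M\to\bbH_n$, and let $P_1,\dots,P_N:\bbH_n\to\St$ be continuous. Then some $x\in\mathscr M$ satisfies $x\in\mathscr X_j\big(\ker P_j(H_x)^{\HH}\big)$ for all $j$.
\end{lemma}

\begin{proof}
The unitary group is a fiber bundle over $\St$, and $\bbH_n$ is contractible. Hence $P_j(H)$ forms the first $k$ columns of a unitary $U_j(H)$ that is continuous in $H$. Thus $\ker P_j(H)^{\HH}=U_j(H)\cZ_0$, where $\cZ_0$ is spanned by the last $n-k$ coordinate vectors.

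The map $h_j(x)=U_j(H_x)^{\HH}x$ is homotopic to the identity of $\mathscr M$: scale $H_x$ to $0$, and then join $U_j(0)$ to $I$. By (S1), the class $[\mathscr X_j]=h_j^*[\mathscr X_j]$ vanishes on the open set $O_j=h_j^{-1}(\mathscr M\setminus\mathscr X_j(\cZ_0))$, and so it comes from $H^*(\mathscr M,O_j)$. The nonzero product then comes from $H^*(\mathscr M,\bigcup_jO_j)$, which forces $\bigcup_jO_j\ne\mathscr M$. Any $x$ outside this union will do.
\end{proof}

\section{Extremal Eigenspace}\label{sec:eig}
Throughout this section $1\le k<n$. For $\lambda=(\lambda_1\ge\dots\ge\lambda_n)$ define
\begin{equation}\label{eq:alpha}
\alpha_N(\lambda)=\max\Big\{\min_{1\le j\le N}\big(\lambda_{[k]}-\lambda_{J_j}\big)\ :\ [\mathscr S_{J_1}]\cdots[\mathscr S_{J_N}]\ne0\Big\}.
\end{equation}
The maximum is over a finite set of tuples, which is nonempty because $\mathscr S_{[k]}(\cZ)=\Fl_n$. So $\alpha_N$ is continuous. For example, if $k=1$ then $\mathscr S_{\{i\}}(\cZ)=\{\cF:\cF_{i-1}\subseteq\cZ\}$, and (S2) gives $\alpha_N(\lambda)=\lambda_1-\lambda_{n-N+1}$ for $N\le n$.

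\begin{theorem}\label{thm:eig}
Let $N\ge1$.
\begin{enumerate}[{\rm(a)}]
\item For all continuous $P_1,\dots,P_N:\bbH_n\to\St$ and every $\lambda$, there is $H\in\bbH_n$ with $\lambda(H)=\lambda$ and
$$\min_j\ee(H,P_j(H))\ge\alpha_N(\lambda).$$
\item Almost all $\Omega_1,\dots,\Omega_N\in\bbC^{n\times k}$ have the following property. For every compact $\mathscr K\subset\bbH_n$, every $\delta>0$ and all sufficiently large $t$,
$$\min_j\ee(H,Q_t(H,\Omega_j))<\alpha_N(\lambda(H))+\delta\quad\text{for all }H\in\mathscr K.$$
\end{enumerate}
\end{theorem}

\begin{proof}
For item (a), let $(J_1,\dots,J_N)$ attain \eqref{eq:alpha}. For $\cF\in\Fl_n$ let $V_r$ be an orthonormal basis matrix of $\cF_r$, and put
$$H_\cF=\lambda_nI+\sum_{r<n}(\lambda_r-\lambda_{r+1})V_rV_r^{\HH}.$$
This matrix has spectrum $\lambda$. Lemma~\ref{lm:cup} gives a flag $\cF$ for which $P_j=P_j(H_\cF)$ satisfies
$$\|P_j^{\HH}V_r\|_{\F}^2\le\rank(P_j^{\HH}V_r)\le|J_j\cap[r]|\quad\text{for all $j$ and $r$}.$$
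Hence, for every $j$,
$$\tr(P_j^{\HH}H_\cF P_j)\le k\lambda_n+\sum_{r<n}(\lambda_r-\lambda_{r+1})\,|J_j\cap[r]|=\lambda_{J_j}.$$

For item (b), take $\Omega_j$ of rank $k$ such that the subspaces $\cZ_j=\ker\Omega_j^{\HH}$ satisfy (S2) for each of the finitely many tuples $(J_1,\dots,J_N)$. Let $H=V\diag(\lambda(H))V^{\HH}$, and let $\cF_r$ be spanned by the first $r$ columns of $V$. Let $J_j$ index those rows of $V^{\HH}\Omega_j$ that are not in the span of the preceding rows. These $k$ rows are independent, and $|J_j\cap[r]|=r-\dim(\cF_r\cap\cZ_j)$. Thus $\cF\in\bigcap_j\mathscr S_{J_j}(\cZ_j)$, and by (S2) the tuple $(J_1,\dots,J_N)$ competes in \eqref{eq:alpha}. Lemma~\ref{lm:SI} now yields
$$\lim_{t\to\infty}\min_j\ee(H,Q_t(H,\Omega_j))\le\alpha_N(\lambda(H)),$$
and Dini's argument completes the proof.
\end{proof}

To obtain a closed formula we need to know which powers of $[\mathscr D_m]$ vanish. Dimension alone does not decide this. For instance, $[\mathscr D_2]^2=0$ in $\mathscr G_3(\bbC^6)$ although $2\cdot2^2<9$. The next lemma gives a range in which dimension does decide. Its proof follows the tangent space and rank stratification method of Schofield \cite{scho92} and Belkale \cite{belk06}. Powers of rectangular Schubert classes also govern the existence of tight fusion frames \cite{blr15}.

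\begin{lemma}\label{lm:power}
Let $m$ be a positive integer with $m=1$ or $m\le k(n-k)/n$. If $Nm^2\le k(n-k)$, then $[\mathscr D_m]^N\ne0$.
\end{lemma}

\begin{proof}
Put $\ell=n-k$. We first find $A_j\in\bbC^{k\times m}$ and $C_j\in\bbC^{m\times\ell}$ for which
$$\mathcal L:\bbC^{\ell\times k}\to(\bbC^{m\times m})^N,\qquad\mathcal L(X)=(C_1XA_1,\dots,C_NXA_N)$$
is onto. If $m=1$, let $\mathcal L$ select $N$ distinct entries of $X$. Otherwise we may assume $k\le\ell$, by transposition. The hypothesis reads $m/k+m/\ell\le1$, and so $m/\ell\le1/2$.

Partition $\bbC^{\ell\times k}$ into the finitely many nonempty sets of the form
$$\mathscr Y=\{X:\ \rank X=\rho,\ \ \rank(XA_j)=a_j\ \text{for all }j\}.$$
For a fixed kernel of $X$, the condition $\rank(XA_j)=a_j$ has codimension $(m-a_j)(\rho-a_j)$ in $A_j$. Take the $A_j$ generic. By the theorem on the dimension of fibers, the kernels of the members of $\mathscr Y$ then form a set of dimension at most $\rho(k-\rho)-\sum_j(m-a_j)(\rho-a_j)$. In particular,
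\begin{equation}\label{eq:known}
\sum_j(m-a_j)(\rho-a_j)\le\rho(k-\rho).
\end{equation}
Given its kernel, $X$ has $\rho\ell$ parameters. Given $X\in\mathscr Y$, the equation $\mathcal L(X)=0$ imposes $m\sum_ja_j$ independent linear conditions on $(C_1,\dots,C_N)$. Hence for generic $C_j$ the set $\mathscr Y\cap\ker\mathcal L$ is empty or has dimension at most
\begin{multline*}
\rho(n-\rho)-\sum_j\big[(m-a_j)(\rho-a_j)+ma_j\big]\\
=k\ell-Nm^2+\sum_j(m-a_j)(m-\rho+a_j)-(k-\rho)(\ell-\rho).
\end{multline*}
So $\mathcal L$ is onto once we show that
\begin{equation}\label{eq:wanted}
\sum_j(m-a_j)(m-\rho+a_j)\le(k-\rho)(\ell-\rho).
\end{equation}

Let $a\le\min\{m,\rho\}$ be the mean of the $a_j$, and put $d=\rho-a$. The summands in \eqref{eq:known} are convex in $a_j$, so $N(m-a)d\le\rho(k-\rho)$. Those in \eqref{eq:wanted} are concave, so their sum is at most $N(m-a)(m-d)$. If $d>\rho m/\ell$, then $\rho>0$ and $m-d\le d(\ell-\rho)/\rho$, which gives \eqref{eq:wanted}. Suppose instead that $d\le\rho m/\ell$. Since $(m-\rho+d)(m-d)$ increases with $d$ for $d\le\rho/2$,
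$$(m-a)(m-d)\le\Big(m-\rho+\frac{\rho m}{\ell}\Big)\Big(m-\frac{\rho m}{\ell}\Big)\le m^2\Big(1-\frac\rho k\Big)\Big(1-\frac\rho\ell\Big).$$
Now \eqref{eq:wanted} follows from $Nm^2\le k\ell$.

Since $\mathcal L$ is onto, all $A_j$ and $C_j$ have rank $m$. Complete $A_j$ to a nonsingular $T_j=[A_j,A_j']\in\bbC^{k\times k}$, and put
$$M_j^0=\diag(0_m,I_{k-m})\,T_j^{-1},\qquad R_j^0=\begin{bmatrix}C_j\\0\end{bmatrix}\in\bbC^{k\times\ell}.$$
Then $[M_j^0,R_j^0]$ has rank $k$. Let $[M_j,R_j]$ be close to it, let $\cZ_j=\ker[M_j,R_j]$, and let $X$ be close to $0$. The subspace $\cR\big(\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]\big)$ lies in $\mathscr D_m(\cZ_j)$ exactly when $(M_j+R_jX)T_j$ has rank at most $k-m$. This means that the Schur complement of its trailing $(k-m)\times(k-m)$ block vanishes. At $[M_j^0,R_j^0]$ that Schur complement is $C_jXA_j$. By the implicit function theorem, the $N$ equations have a common solution $X$ for all nearby $[M_j,R_j]$. Thus $\bigcap_j\mathscr D_m(\cZ_j)\ne\emptyset$ for a nonempty open set of tuples $(\cZ_1,\dots,\cZ_N)$, and (S2) gives $[\mathscr D_m]^N\ne0$.
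\end{proof}

\begin{theorem}\label{thm:count}
Let $\epsilon>0$ and $m=\lceil\epsilon\rceil$, and suppose that $m=1$ or $m\le k(n-k)/n$. The least $N$ for which there are continuous $P_1,\dots,P_N:\bbH_n\to\St$ with
$$\min_j\ee(H,P_j(H))<\epsilon\quad\text{for all }0\preceq H\preceq I$$
is
$$N=\left\lfloor\frac{k(n-k)}{m^2}\right\rfloor+1.$$
\end{theorem}

\begin{proof}
Let $Nm^2\le k(n-k)$. Apply Lemmas~\ref{lm:cup} and~\ref{lm:power}, with $H_\cV$ the orthogonal projector onto $\cV\in\mathscr G_k(\bbC^n)$. We obtain a projector $H$ of rank $k$ with $\rank(HP_j(H))\le k-m$ for all $j$. Then $\ee(H,P_j(H))\ge m\ge\epsilon$ for all $j$.

Let $Nm^2>k(n-k)$. Then $[\mathscr D_m]^N=0$ for reasons of degree. By (S2) we can fix $\Omega_j$ of rank $k$ with $\bigcap_j\mathscr D_m(\ker\Omega_j^{\HH})=\emptyset$. Let $H=V\diag(\lambda(H))V^{\HH}$ with $0\preceq H\preceq I$. For some $j$, the first $k$ rows of $V^{\HH}\Omega_j$ have rank at least $k-m+1$. So there is a set $J$ of $k$ independent rows with $|[k]\setminus J|\le m-1$. By Lemma~\ref{lm:SI}, $\lim_t\ee(H,Q_t(H,\Omega_j))\le m-1<\epsilon$. By Dini's argument, $P_j=Q_t(\cdot,\Omega_j)$ works for large $t$.
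\end{proof}

The restriction on $m$ is mild. When $H$ is a projector of rank $k$, the number $k(n-k)/n$ is the mean error of a uniformly random $P$, chosen without looking at $H$. Note also that the matrices which defeat a family that is too small have the largest possible gap, $\lambda_k(H)-\lambda_{k+1}(H)=1$. Continuity across the matrices without a gap thus forces errors on perfectly conditioned ones.

\section{Orthonormal Polar Factor}\label{sec:polar}
In this section $1\le k\le n$. The lower bounds rest on a fixed point lemma.

\begin{lemma}\label{lm:PH}
Let $\sigma_1,\dots,\sigma_k\ge0$, and let $G_1,\dots,G_k:\bbC^{n\times k}\to\bbC^{n\times k}$ be continuous with $\|G_i(\cdot)\|_2\le1$. There are $B\in\bbC^{n\times k}$ and a unitary $V=[v_1,\dots,v_k]$ such that the vectors $y_i=G_i(B)v_i$ are mutually orthogonal and
\begin{equation}\label{eq:fixed}
B=-\sum_{i=1}^k\sigma_iy_iv_i^{\HH}.
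\end{equation}
\end{lemma}

\begin{proof}
Regard $\Fl_k$ as the unitary matrices $V$ modulo $V\mapsto VD$, with $D$ diagonal and unitary. A tangent vector is represented by $VK$, where $K$ is skew-Hermitian with zero diagonal, and $K$ changes to $D^{\HH}KD$ with the representative.

Given $(B,V)$, put $y_i=G_i(B)v_i$, and let $K$ have the entries $K_{ab}=y_a^{\HH}y_b$ above the diagonal. This $K$ transforms as required. Therefore
$$(B,V)\mapsto\Big(B+\sum_i\sigma_iy_iv_i^{\HH},\ VK\Big)$$
is a continuous vector field on $\{\|B\|_{\F}\le R\}\times\Fl_k$. For $R>\sum_i\sigma_i$ it points outward along the boundary. This manifold has Euler characteristic $k!\ne0$, so the field has a zero by the Poincar\'e--Hopf theorem \cite{miln65}.
\end{proof}

For the upper bounds we filter with the Hermitian dilation of $B$. Let
$$H_B=\begin{bmatrix}0&B\\B^{\HH}&0\end{bmatrix},\qquad\Gamma=\diag(I_n,-I_k).$$
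Let $f:\bbR\to(0,\infty)$ be continuous with $f(x)f(-x)=1$. For $W\in\St$ define
\begin{equation}\label{eq:Pf}
P_f(B,W)=YZ^{-1},\quad\text{where}\quad\begin{bmatrix}Y\\Z\end{bmatrix}=f(H_B)\begin{bmatrix}W\\I_k\end{bmatrix}.
\end{equation}
This is a classical matrix M\"obius transformation of $W$. From $\Gamma H_B\Gamma=-H_B$ we get $f(H_B)\Gamma f(H_B)=\Gamma$, and hence $Y^{\HH}Y=Z^{\HH}Z$. Also $Y^{\HH}Y+Z^{\HH}Z\succ0$. So $Z$ is nonsingular, and $P_f(B,W)$ lies in $\St$ and is continuous in $B$. We fix any $W\in\St$ and use the starting matrices
$$W_j=\zeta^jW\quad(1\le j\le N),\qquad\zeta=e^{2\pi\iota/N}.$$

\begin{theorem}\label{thm:polar}
Let $N\ge1$, let $\sigma=(\sigma_1\ge\dots\ge\sigma_k\ge0)$, and let $\beta_N$ be as in \eqref{eq:beta}.
\begin{enumerate}[{\rm(a)}]
\item For all continuous $P_1,\dots,P_N:\bbC^{n\times k}\to\St$ there is $B$ with $\sigma(B)=\sigma$ and
$$\min_j\ep(B,P_j(B))\ge2\beta_N(\sigma).$$
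\item For every local family $(O_j,P_j)_{j=1}^N$ on $\mathscr K_\sigma=\{B:\sigma_i(B)\le\sigma_i\text{ for all }i\}$, there are $j$ and $B\in O_j$ with $\ep(B,P_j(B))\ge2\beta_N(\sigma)$.
\item Let $\mathscr K\subset\bbC^{n\times k}$ be compact and let $\delta>0$. If $f(x)=e^{tx}$ and $t$ is sufficiently large, then
$$\min_j\ep(B,P_f(B,W_j))<2\beta_N(\sigma(B))+\delta\quad\text{for all }B\in\mathscr K.$$
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix \eqref{eq:fixed} has the singular values $\sigma_i\|y_i\|_2$, in some order. So it lies in $\mathscr K_\sigma$, and for any $P\in\St$,
\begin{equation}\label{eq:terms}
\ep(B,P)=\sum_{i=1}^k\sigma_i\big[\|y_i\|_2+\Re\big((Pv_i)^{\HH}y_i\big)\big].
\end{equation}
Every term is nonnegative, and the $i$th term equals $2\sigma_i$ if $y_i=Pv_i$. Let the partition $J_1,\dots,J_N$ attain \eqref{eq:beta}. Item (a) follows from Lemma~\ref{lm:PH} with $G_i=P_j$ for $i\in J_j$.

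For item (b), take a partition of unity $(\psi_j)$ on $\mathscr K_\sigma$ subordinate to $(O_j)$, and put $\phi_j=\psi_j/\max_i\psi_i$. Then $\phi_jP_j$, set to zero outside $O_j$, is continuous on $\mathscr K_\sigma$. Extend it to $\bbC^{n\times k}$ by Tietze's theorem, and divide by the spectral norm wherever that exceeds $1$. Use the result as $G_i$ for $i\in J_j$ in Lemma~\ref{lm:PH}. Since the resulting $B$ lies in $\mathscr K_\sigma$, some $j$ has $\phi_j(B)=1$. For this $j$ we have $B\in O_j$ and $y_i=P_j(B)v_i$ for all $i\in J_j$. Now use \eqref{eq:terms}.

We turn to item (c). Let $B=U\Sigma V^{\HH}$ be a thin SVD, and from now on write $\sigma=\sigma(B)$. Put
$$K_j=U^{\HH}W_jV,\qquad\cN_j=\ker(K_j+I).$$
Since $\|K_j\|_2\le1$, also $\cN_j=\ker(K_j^{\HH}+I)$. The $\cN_j$ are eigenspaces of $U^{\HH}WV$ for the distinct numbers $-\zeta^{-j}$, so their sum is direct.

Let $L_j\subseteq[k]$ be the set of positions at which a vector of $\cN_j$ can have its last nonzero entry. Let $D_j$ be the diagonal projector onto these coordinates. By echelon form, $D_j$ maps $\cN_j$ bijectively onto $\cR(D_j)$, and $|L_j\cap[r]|$ is the dimension of the part of $\cN_j$ supported in $[r]$. Directness therefore gives
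\begin{equation}\label{eq:hall}
\sum_j|L_j\cap[r]|\le r\quad\text{for }1\le r\le k.
\end{equation}
We claim that $K_j+I-2D_j$ is nonsingular. Suppose $(K_j+I)x=2D_jx$. Then $D_jx$ is orthogonal to $\cN_j$, and hence to $D_j\cN_j=\cR(D_j)$. So $D_jx=0$. It follows that $x\in\cN_j$, and then that $x=0$.

For $P=P_f(B,W_j)$, the matrix $Q=2^{-1/2}\left[\begin{smallmatrix}P\\I\end{smallmatrix}\right]$ is an orthonormal basis of $\cR(e^{tH_B}\Omega_j)$, where $\Omega_j=\left[\begin{smallmatrix}W_jV\\V\end{smallmatrix}\right]$. Moreover $\tr(Q^{\HH}H_BQ)=\Re\tr(P^{\HH}B)$. The eigenvectors $2^{-1/2}\left[\begin{smallmatrix}u_i\\\pm v_i\end{smallmatrix}\right]$ of $H_B$ belong to $\pm\sigma_i$. The corresponding rows in Lemma~\ref{lm:SI} are the $i$th rows of $2^{-1/2}(K_j\pm I)$. Choose the minus sign for $i\in L_j$ and the plus sign otherwise. These $k$ rows are independent by the claim. Hence $\ep(B,P)$ is nonincreasing in $t$, with limit at most $2\sigma_{L_j}$.

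Finally, list the elements of $L_1,\dots,L_N$ together, with repetitions, in nondecreasing order. By \eqref{eq:hall} the $r$th element is at least $r$, and we replace it by $r$. This produces disjoint sets $L_j'\subseteq[k]$ with $\sigma_{L_j'}\ge\sigma_{L_j}$. Thus $\min_j\sigma_{L_j}\le\beta_N(\sigma)$, and Dini's argument gives item (c).
\end{proof}

\begin{corollary}\label{cor:polar}
Let $\mathscr K$ be the closed unit ball of a unitarily invariant norm on $\bbC^{n\times k}$, and let $\epsilon>0$. For local and for global families alike, one of size $N$ with error below $\epsilon$ on $\mathscr K$ exists if and only if $2\max_{B\in\mathscr K}\beta_N(\sigma(B))<\epsilon$. In particular, the least size is
$$\left\lfloor\frac{k}{\lceil\epsilon/2\rceil}\right\rfloor+1\quad\text{for }\|\cdot\|_2,\qquad\qquad\min\Big\{k,\Big\lfloor\frac2\epsilon\Big\rfloor\Big\}+1\quad\text{for }\|\cdot\|_{\tr}.$$
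\end{corollary}

\begin{proof}
If $B\in\mathscr K$ then $\mathscr K_{\sigma(B)}\subseteq\mathscr K$, so items (b) and (c) of Theorem~\ref{thm:polar} give the criterion. For the spectral norm the maximum of $\beta_N$ is $\lfloor k/N\rfloor$. For the trace norm it is $1/N$ if $N\le k$, and $0$ otherwise.
\end{proof}

Continuity alone says nothing about conditioning. We now show that, on these two balls, nearly optimal maps can be well conditioned. For $\delta>0$ we use the filter
\begin{equation}\label{eq:filter}
f(x)=\exp\Big(\frac12\operatorname{arcsinh}\frac x\delta\Big),\qquad\text{for which}\quad x=\frac\delta2\big(f(x)^2-f(x)^{-2}\big).
\end{equation}
It turns an additive perturbation into a multiplicative one of comparable size. The proof uses the positive definite function method of \cite{bhpa00}.

\begin{lemma}\label{lm:mult}
Let $H,\wtd H$ be Hermitian of the same size, and let $F=f(H)$ and $\wtd F=f(\wtd H)$ with $f$ as in \eqref{eq:filter}. For every unitarily invariant norm,
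$$\|\wtd FF^{-1}-I\|\le\big\|\delta^{-1}(I+\wtd F^{-2})^{-1/2}(\wtd H-H)(I+F^2)^{-1/2}\big\|.$$
\end{lemma}

\begin{proof}
Write both matrices using an orthonormal eigenbasis of $\wtd H$ on the left and one of $H$ on the right. Consider an entry for which the eigenvalues of $\wtd F$ and $F$ are $a$ and $b$, and the two eigenvectors have inner product $q$. By \eqref{eq:filter}, this entry of the two matrices is, respectively,
$$\frac{a-b}{b}\,q\qquad\text{and}\qquad\frac{(a^2-b^2)(1+a^2b^2)}{2ab^2\sqrt{(1+a^2)(1+b^2)}}\,q.$$
The first equals the second times
$$\frac{2ab\sqrt{(1+a^2)(1+b^2)}}{(a+b)(1+a^2b^2)}=\frac1{\cosh(u/2)}\cdot\frac{\cosh(v/2)}{\cosh v},$$
where $u=\log(a+a^{-1})-\log(b+b^{-1})$ and $v=\log a+\log b$. For $0\le c\le1$, the function $\cosh(cx)/\cosh x$ is the Fourier transform of a probability measure \cite{bhpa00}. Each of $u$ and $v$ is a function of the row plus a function of the column. So this entrywise multiplication is an average of maps $X\mapsto D_1XD_2$ with diagonal unitary $D_1,D_2$, and it increases no unitarily invariant norm.
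\end{proof}

\begin{theorem}\label{thm:lip}
Let $N\ge1$, $\delta>0$ and $P_j(B)=P_f(B,W_j)$, with $f$ as in \eqref{eq:filter}. Let $B,\wtd B\in\bbC^{n\times k}$ be arbitrary.
\begin{enumerate}[{\rm(a)}]
\item For every $j$ and every unitarily invariant norm,
$$\|P_j(\wtd B)-P_j(B)\|\le\frac2\delta\,\|\wtd B-B\|.$$
\item We have
\begin{align}
\frac1N\sum_{j=1}^N\ep(B,P_j(B))&\le\frac2N\|B\|_{\tr}+k\delta,\label{eq:avg}\\
\min_j\ep(B,P_j(B))&\le2\sum_{i\le k/N}\sigma_i(B)+Nk\delta.\label{eq:min}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
By Fan's dominance theorem \cite{bhat97}, it suffices to prove item (a) for the Ky Fan norms, which are defined for matrices of every size. Put $F=f(H_B)$, $\wtd F=f(H_{\wtd B})$, $T=\wtd FF^{-1}$ and $\Delta=\wtd B-B$. With $E_1=\left[\begin{smallmatrix}I_n\\0\end{smallmatrix}\right]$ and $E_2=\left[\begin{smallmatrix}0\\I_k\end{smallmatrix}\right]$,
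$$H_{\wtd B}-H_B=E_1\Delta E_2^{\HH}+E_2\Delta^{\HH}E_1^{\HH}.$$
Let $M$ be $(I+F^2)^{-1}$ or $(I+\wtd F^{-2})^{-1}$. Conjugation by $\Gamma$ inverts $F$ and $\wtd F$, so $M+\Gamma M\Gamma=I$. Thus both diagonal blocks of $M$ are $I/2$, and $\|M^{1/2}E_i\|_2=1/\sqrt2$. Lemma~\ref{lm:mult} now gives $\|T-I\|\le\|\Delta\|/\delta$.

Write $P=P_j(B)$ and $\wtd P=P_j(\wtd B)$. By \eqref{eq:Pf}, $T$ maps $\cR\big(\left[\begin{smallmatrix}P\\I\end{smallmatrix}\right]\big)$ onto $\cR\big(\left[\begin{smallmatrix}\wtd P\\I\end{smallmatrix}\right]\big)=\ker[I,-\wtd P]$. Therefore
$$\wtd P-P=[I,-\wtd P]\,(T-I)\begin{bmatrix}P\\I\end{bmatrix}.$$
The two outer factors have spectral norm $\sqrt2$, which proves item (a).

For item (b), let $B=U\Sigma V^{\HH}$ and $K_j=U^{\HH}W_jV$ as before. Write $\sigma_i(B)=\delta\sinh s_i$, and put $C=\diag(\cosh\frac{s_i}2)$ and $S=\diag(\sinh\frac{s_i}2)$. Then $\Sigma=2\delta CS$, and \eqref{eq:Pf} gives
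$$U^{\HH}P_j(B)V=(CK_j+S)(SK_j+C)^{-1}.$$
Since $S(CK_j+S)=C(SK_j+C)-I$, we find
$$\tr(B^{\HH}P_j(B))=2\delta\tr(C^2)-2\delta\tr\big((I+C^{-1}SK_j)^{-1}\big).$$
Here $2\delta\tr(C^2)=\delta\sum_i(1+\cosh s_i)\ge k\delta+\|B\|_{\tr}$. Let $z_1,\dots,z_k$ be the eigenvalues of $C^{-1}SU^{\HH}WV$, ordered by decreasing modulus. Then
\begin{equation}\label{eq:poisson}
\ep(B,P_j(B))\le\delta\sum_{i=1}^kp(\zeta^jz_i),\qquad p(z)=\Re\frac{1-z}{1+z}=\frac{1-|z|^2}{|1+z|^2}.
\end{equation}
The $i$th singular value of $C^{-1}SU^{\HH}WV$ is at most $x_i=\tanh(s_i/2)<1$. Weyl's majorant theorem \cite{bhat97} gives $\sum_{i\le r}|z_i|^\nu\le\sum_{i\le r}x_i^\nu$ for all $r$ and $\nu\ge1$. Summing over the integers $\nu\ge1$,
\begin{equation}\label{eq:weyl}
\sum_{i\le r}\frac{|z_i|}{1-|z_i|}\le\sum_{i\le r}\frac{e^{s_i}-1}2\le\frac1\delta\sum_{i\le r}\sigma_i(B).
\end{equation}
For $|z|<1$, expanding $p$ in a power series gives
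$$\frac1N\sum_jp(\zeta^jz)=\Re\frac{1+(-z)^N}{1-(-z)^N}\le1+\frac{2|z|^N}{1-|z|^N}\le1+\frac2N\,\frac{|z|}{1-|z|}.$$
Together with \eqref{eq:poisson} and \eqref{eq:weyl}, this proves \eqref{eq:avg}.

The $N$ sectors $\{z\ne0:|\arg(-\zeta^jz)|<\pi/N\}$ are disjoint. Choose $j$ whose sector contains at most $k/N$ of the $z_i$. For those $z_i$ use $p(z)\le1+2|z|/(1-|z|)$ and \eqref{eq:weyl}. For the others, $\zeta^jz_i=-re^{\iota\theta}$ with $0\le r<1$ and $\pi/N\le|\theta|\le\pi$. Now $|1-re^{\iota\theta}|$ is at least $1-r$ and at least $(1+r)|\sin(\theta/2)|$. So $p(\zeta^jz_i)\le1/|\sin(\theta/2)|\le N$, and \eqref{eq:min} follows from \eqref{eq:poisson}.
\end{proof}

\section{Real Matrices}\label{sec:real}
The applications in \cite{li23} have real data. Two of our counts hold there as well, under parity and size restrictions.

\begin{theorem}\label{thm:real}
Let all inputs and outputs be real, and let $m$ be a positive even integer.
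\begin{enumerate}[{\rm(a)}]
\item Suppose $k$ and $n$ are even and $m\le k(n-k)/n$. The smallest global family with $\ee<m$ on $\{0\preceq H\preceq I\}$ has size $\lfloor k(n-k)/m^2\rfloor+1$.
\item Suppose $n\ge2k$. The smallest family, local or global, with $\ep<2m$ on $\{\|B\|_2\le1\}$ has size $\lfloor k/m\rfloor+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
A proper complex algebraic set of matrices cannot contain all real ones. So the $\Omega_j$ in the proof of Theorem~\ref{thm:count} can be taken real, which gives the upper bound in item (a).

For the lower bound we use a theorem of Feh\'er and Matszangosz \cite{fema22}. Call a Young diagram doubled if it arises from another by replacing each box with a $2\times2$ square. The Schubert varieties of $\mathscr G_k(\bbR^n)$ with doubled diagrams have rational fundamental classes, and these multiply as the original Schubert classes do in $\mathscr G_{k/2}(\bbC^{n/2})$. The real $\mathscr D_m$ has the $m\times m$ diagram. Hence Lemma~\ref{lm:power}, applied to $(k/2,n/2,m/2)$, shows that the $N$th power of its class is nonzero when $Nm^2\le k(n-k)$. The proofs of Lemma~\ref{lm:cup} and Theorem~\ref{thm:count} then apply, with $\mathrm{SO}(n)$ in place of the unitary group.

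The proof of Theorem~\ref{thm:polar}(c) uses only that the $W_j$ have orthonormal columns and that the sum of the $\cN_j$ is direct. For item (b) take
$$W_j=[\cos\theta_j\,I_k,\ \sin\theta_j\,I_k,\ 0]^{\T},\qquad\theta_j=2\pi j/N;$$
compare \cite{nish07}. If $x\in\cN_j$, then $W_jVx=-Ux$, because $\|W_jVx\|_2=\|x\|_2$. So $V\cN_j$ lies in the eigenspace of $[I_k,\iota I_k,0]\,UV^{\T}$ for $-e^{\iota\theta_j}$, and the sum is direct. For $N>k/m$ the limiting error is therefore at most $2\lfloor k/N\rfloor<2m$.

Conversely, let $Nm\le k$. In Lemma~\ref{lm:PH}, replace $\Fl_k$ by the manifold of orthogonal decompositions $\bbR^k=\cR(V_1)\oplus\dots\oplus\cR(V_N)$ with dimensions $m,\dots,m,k-(N-1)m$. At most one of these is odd. So the isotropy group has maximal rank in $\mathrm{SO}(k)$, and the Euler characteristic is positive \cite{hosa41}. Let $G_j$ extend $\phi_jP_j$ as in the proof of Theorem~\ref{thm:polar}(b). Put $Y_j=G_j(B)V_j$ and use the blocks $K_{ab}=Y_a^{\T}Y_b$ for $a<b$. At a zero of the vector field, $B=-\sum_jY_jV_j^{\T}$ and the $\cR(Y_j)$ are mutually orthogonal. Then $\|B\|_2\le1$, and
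$$\ep(B,P)=\sum_j\big[\|Y_j\|_{\tr}+\tr\big((PV_j)^{\T}Y_j\big)\big]$$
is a sum of nonnegative terms. If $\phi_j(B)=1$ and $P=P_j(B)$, the $j$th term is at least $2m$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}
Over the complex field, we have found the exact trade-off between the trace error and the size of a global family of continuous maps, with no gap or rank assumption. The two problems have error bounds of the same form in \cite{li26}, but their trade-offs differ. Let $0<\theta\le1/2$ with $\theta k$ an even integer. Error below $\theta k$ takes $\lfloor2/\theta\rfloor+1$ maps for the polar factor on $\{\|B\|_2\le1\}$, whatever $n$ is. It takes $\lfloor(n-k)/(k\theta^2)\rfloor+1$ maps for the eigenspace on $\{0\preceq H\preceq I\}$, when $n\ge2k$.

Three questions remain open. Our eigenspace lower bounds need the maps to be defined everywhere, and we do not know whether local families can be smaller. The time $t$ in Theorem~\ref{thm:eig}(b) comes from compactness, so we have no eigenspace counterpart of Theorem~\ref{thm:lip}. Finally, we do not know the exact counts for real matrices outside the cases of Theorem~\ref{thm:real}.

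\end{document}
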